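# DENSE SIV: IDENTIFYING NONLINEAR CAUSAL RELATIONSHIPS WHEN EVERY TREATMENT IS ACTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the joint causal effect of $p$ treatments that share a continuous, $q$-dimensional unobserved confounder through a linear factor model. Existing nonparametric identification results for this model use auxiliary variables or treatments with no effect. We show that a bound on interaction order can replace both. Every treatment may act through unknown nonlinear functions with interactions of order up to $k$, and the confounder may modify these effects through finitely many unknown coefficient functions. Under regularity conditions, the causal response is identified when $p\ge kq+k+q$, unless the translates of a noise density form an exponential family. This exception is exact, and for a scalar confounder so is the bound $p\ge 2k+1$. With additive confounding and enough treatments, the only exceptional noise shapes are the Gaussian and, for $q=1$, the log-gamma. The proof multiplies nonlinear synthetic instruments built from disjoint groups of treatments, which yields constraints at individual values of the confounder. For additive confounding, we also give a consistent ridge estimator based on pairs of observations.

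## 1 INTRODUCTION

Gene expression levels, pollutants, and prescriptions often vary together because of unmeasured causes that also affect an outcome. Wang & Blei (2019) proposed using the dependence among such treatments to remove confounding. D'Amour (2019) showed that identification can fail even in a linear Gaussian model. Grimmer et al. (2023) showed that adjustment for estimated factors is generally inconsistent with a fixed number of treatments.

Exclusion restrictions restore identification. Miao et al. (2023) use auxiliary variables or allow at most $(p-q)/2$ active treatments. Tang et al. (2026) combine sparsity with synthetic instruments (SIVs), obtained by projecting the treatments away from the loading space. Our starting point is Sparse Neural SIV (Anonymous, 2026). It identifies an unknown function of fewer than $p-q$ treatments under completeness and plurality conditions, which it verifies generically for Gaussian models. Scheidegger et al. (2025) treat sparse additive models as $p$ grows. These results do not apply when every treatment has an effect.

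Results without null treatments impose other structure. Non-Gaussianity can identify linear effects (Hoyer et al., 2008; Tramontano et al., 2024). Other approaches use a parametric binary outcome (Kong et al., 2022), Gaussian confounders and covariates (Shuai et al., 2023), or heavy tails (Bodik & Thams, 2026). Saha et al. (2026) allow confounder-dependent effects of multiple treatments, with a categorical confounder and a parametric outcome model.

We consider unknown nonlinear effects of all treatments under a continuous confounder of unknown distribution. Both the causal function and the confounding bias then range over infinite-dimensional spaces. Identification requires showing that these spaces share only constants.

We replace the $k$-sparse functions by their linear span, the functional ANOVA model of order $k$ (Stone, 1994). We then enlarge the set of instruments to functions with conditional mean zero given the confounder. This follows functional differencing (Bonhomme, 2012) and Fourier methods for measurement error (Schennach, 2004). The new step is to multiply $k$ such instruments on disjoint blocks. An order-$k$ response cannot interact with a further block at the same time, so that block can be used to isolate each value of the confounder.

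The resulting functional equations are of the kind studied by Kagan et al. (1973). The exceptional distributions turn out to be the location exponential families of Dynkin (1951) and Ferguson (1962).

The paper makes three contributions:

1. **Identification without sparsity.** We identify dense nonlinear responses, including effect modification by the confounder, without assuming completeness or plurality.
2. **Sharpness.** We determine the exceptional noise shapes, and the exact number of treatments needed for a scalar confounder. For additive effects, we give necessary and sufficient conditions for arbitrary combinations of noise laws.
3. **Estimation.** Under additive confounding, we give a consistent quadratic criterion that needs no conditional sampler or support search.

## 2 Problem Setup and Preliminaries

### 2.1 Factor model and causal response

We observe treatments $X\in\mathbb R^p$ and an integrable outcome $Y$ satisfying

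$$X=\Lambda U+\epsilon,\qquad E(Y\mid X,U)=m(X,U). \tag{1}$$

The confounder $U\in\mathbb R^q$ is unobserved, $1\le q<p$ is known, and $\lambda_j^T$ is row $j$ of $\Lambda$. If $Y=Y(X)$ and the potential outcomes satisfy $Y(x)\perp X\mid U$, then $m(x,u)=E\{Y(x)\mid U=u\}$. We call $m$ the *response*. Its average $E\{m(x,U)\}$ is the *dose–response function*.

**Assumption 1** (Treatment model).

(a) The variables $U,\epsilon_1,\dots,\epsilon_p$ are mutually independent, centered, and square integrable. The vector $U$ has a Lebesgue density $\pi$ and covariance $I_q$.

(b) Any $q$ rows of $\Lambda$ are linearly independent.

(c) Each $\epsilon_j$ has an everywhere positive, absolutely continuous density $f_j$ with $\int|f_j'|<\infty$. Its characteristic function $\varphi_j$ is nonzero on a dense set.

The loadings and all densities are unknown. Write $\rho_j=f_j'/f_j$ for the score and $\rho_j^u(x)=\rho_j(x-\lambda_j^Tu)$ for its translates.

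The response is *identified in a class* if the following holds for every $m$ in the class. Any model that satisfies Assumption 1, has response $\tilde m$ in the class, and gives the same law of $(X,Y)$ has, after an orthogonal change of latent coordinates, the same law of $(X,U)$ and $\tilde m(X,U)=m(X,U)$ almost surely. Since the $f_j$ are positive, this determines the dose–response function almost everywhere, whenever it exists.

### 2.2 Interaction order and exceptional noise

Let $\mathcal A_k$ consist of the functions $h(x)=\sum_{|S|\le k}h_S(x_S)$ with measurable, locally bounded components, up to equality almost everywhere. Define

$$\mathcal M_k=\Big\{\sum_{r=1}^R g_r(u)h_r(x): R<\infty,\ h_r\in\mathcal A_k\Big\},\qquad \mathcal M_k^{\rm sep}=\{h(x)+g(u):h\in\mathcal A_k\}.$$

The functions $g_r$ and $g$ are measurable, and we always require $E|m(X,U)|<\infty$. Neither the rank $R$ nor any of the functions is known. For example, the disturbance $U_1\epsilon_1=U_1(X_1-\lambda_1^TU)$ simulated by Anonymous (2026) belongs to $\mathcal M_1$.

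A noise density $f$ is *exceptional* if $\log f$ is an exponential polynomial, meaning a finite sum $\sum_l P_l(x)e^{c_lx}$ with polynomials $P_l$ and complex $c_l$. Equivalently, the translates of $f$ lie in a finite-dimensional exponential family (Dynkin, 1951). Examples are the Gaussian and the *log-gamma* densities

$$f_j(x)\propto\exp(b_jx-a_je^{d_jx}),\qquad a_j>0,\quad b_jd_j>0.$$

We call $\nu_j=d_j\lambda_j$ the *rate* of a log-gamma coordinate.

Laplace, logistic, and finite-variance Student densities satisfy Assumption 1(c), as do non-Gaussian finite mixtures of Gaussians. All are non-exceptional, because their logarithms do not extend to entire functions.

## 3 Nonparametric Identification via Products of Instruments

### 3.1 Nonlinear synthetic instruments

Call $t\in\mathbb R^p$ *admissible* if every $\varphi_j(t_j)$ is nonzero, and put

$$e_t(x)=\prod_{j=1}^p\frac{e^{\mathrm it_jx_j}}{\varphi_j(t_j)},\qquad\text{so that}\qquad E\{e_t(X)\mid U\}=e^{\mathrm it^T\Lambda U}.$$

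Two admissible vectors $t,\tilde t$ form a *matched pair* if $\Lambda^Tt=\Lambda^T\tilde t$. For such a pair, $e_t(X)-e_{\tilde t}(X)$ has conditional mean zero given $U$.

When $\Lambda^Tt=0$, this difference is a function of the linear synthetic instrument $Z=B_\perp^TX$, where the columns of $B_\perp$ are an orthonormal basis of $\ker\Lambda^T$. We use all values of $\Lambda^Tt$.

**A three-treatment example.** Suppose that

$$X_j=U+\epsilon_j,\qquad m(x,u)=h_1(x_1)+h_2(x_2)+h_3(x_3)+g(u).$$

Let $\delta_j$ be the difference between two candidates for $h_j$ that fit the observed law. Build instruments from two treatments and multiply them by Fourier weights in the third. Lemma 2 then gives, for almost every value $u$ of the confounder,

$$\delta_j(x)=c_j(u)+\beta(u)\rho_j(x-u),\qquad j=1,2,3.$$

The left side does not depend on $u$. For logistic noise, $\rho_j(x)=-\tanh(x/2)$, whose distinct translates are linearly independent modulo constants. Hence $\beta=0$ and all three curves are identified up to constants. For standard Gaussian noise, the translates of $\rho_j(x)=-x$ differ only by constants. This leaves the linear ambiguity described by D'Amour (2019).

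### 3.2 Dense effects modified by the confounder

Fix $k\ge1$ and write $p_0=kq+k+q$.

**Theorem 1** (Identification without sparsity). *Suppose Assumption 1 holds.*

*(a) If at least $p_0$ noise densities are non-exceptional, the response is identified in $\mathcal M_k$.*

*(b) If fewer than $q$ are non-exceptional and $\pi$ is bounded away from zero on some ball, the dose–response function is not identified even in $\mathcal M_1$.*

*(c) If $p\le2k$, the dose–response function is not identified in $\mathcal M_k$ for standard logistic noise and Gaussian $U$.*

When $p\ge p_0$ and the noise coordinates share one shape, parts (a) and (b) say that identification holds for every $\pi$ exactly when that shape is non-exceptional. For $q=1$, parts (a) and (c) show that $2k+1$ treatments suffice and $2k$ do not. Thus five non-exceptional treatments identify all main effects and pairwise interactions, together with their dependence on a scalar confounder.

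The hypothesis of part (a) is a property of the law of $X$ alone (Lemma 1). The conclusion holds for every response in the class.

The theorem also applies when $X$ consists of proxies for the confounder. Each proxy may then affect both treatment and outcome, contrary to the exclusions in Miao et al. (2018). Saha et al. (2026) allow this for categorical confounders.

**Corollary 1** (Proxies without exclusion restrictions). *Assume the hypothesis of Theorem 1(a). Let $A$ be a binary treatment with integrable potential outcomes, $Y=Y(A)$, and $Y(a)\perp A\mid(X,U)$. Suppose that $\Pr(A=1\mid X,U)$ lies in $(0,1)$ and belongs to $\mathcal M_{k_1}$, and that each $E\{Y(a)\mid X,U\}$ belongs to $\mathcal M_{k_2}$. If $k_1+k_2\le k$, then $E\{Y(1)-Y(0)\}$ is identified.*

**Is finite rank needed?** For noise with continuous scores, unrestricted effect modification destroys identification (Appendix C). A kink in the density, as for Laplace noise, removes this obstacle.

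**Proposition 1** (Unrestricted effect modification). *Suppose Assumption 1 holds, $p\ge p_0$, and no $\rho_j$ equals a continuous function almost everywhere. Then the response is identified among all measurable, integrable $m$ whose sections $m(\cdot,u)$ are continuous and belong to $\mathcal A_k$.*

### 3.3 Separable and additive responses

When the confounder does not modify the effects, almost all exceptional shapes also give identification. Put $p_1=2p_0+k(q+1)^2+(q+1)^{k-1}$, a bound we have not optimized.

**Theorem 2** (Separable responses). *Suppose Assumption 1 holds and at least $p_1$ noise coordinates are non-Gaussian, where log-gamma coordinates with the same rate are counted once. Then the response is identified in $\mathcal M_k^{\rm sep}$.*

For $q\ge2$, Assumption 1(b) makes all rates distinct. With enough treatments, the Gaussian is therefore the only noise shape for which identification can fail. For additive effects, we can count the required coordinates exactly.

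**Theorem 3** (Additive responses). *Let $p\ge2q+1$, and fix loadings and noise densities as in Assumption 1.*

*(a) The response is identified in $\mathcal M_1$ for every $\pi$ if and only if at least $q$ noise densities are non-exceptional.*

*(b) The response is identified in $\mathcal M_1^{\rm sep}$ for every $\pi$, except in exactly two cases: fewer than $q$ noise coordinates are non-Gaussian; or $q=1$ and all coordinates are log-gamma with a common rate.*

## 4 Paired Synthetic-IV Method

### 4.1 Instruments from pairs of observations

Suppose $m=h_0(x)+g(u)$. Pairing observations removes the unknown functions $\varphi_j$ from the instruments. Let $(X',Y')$ be an independent copy of $(X,Y)$, and put $P=B_\perp B_\perp^T$. Exchanging the two confounders preserves $(X+X',PX')$ and changes the sign of $g(U)-g(U')$. Hence

$$E\{Y-Y'-h_0(X)+h_0(X')\mid X+X',PX'\}=0. \tag{2}$$

This is a pairwise-difference restriction in the spirit of Honoré & Powell (1994). For $t,a\in\mathbb R^p$, define

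$$(Th)(t,a)=E\big[\{h(X)-h(X')\}e^{\mathrm it^T(X+X')+\mathrm ia^TPX'}\big].$$

Define $r$ in the same way with $Y-Y'$ in place of $h(X)-h(X')$. We regard these functions as elements of complex $L_2\{N(0,I_{2p})\}$, viewed as a real Hilbert space. By (2), $Th_0=r$.

From $n$ independent observations, form $\widehat T$ and $\widehat r$ by averaging over all $n^2$ ordered pairs and replacing $P$ by an estimate $\widehat P$. For a reproducing kernel Hilbert space $\mathcal H$, set

$$\widehat h=\arg\min_{h\in\mathcal H}\ \|\widehat Th-\widehat r\|^2+\alpha_n\|h\|_{\mathcal H}^2. \tag{3}$$

This is Tikhonov regularization with a continuum of moments (Carrasco & Florens, 2000; Darolles et al., 2011). The first term is quadratic in $h(X_1),\dots,h(X_n)$, so (3) reduces to a linear system of size $n$.

### 4.2 Statistical guarantee

**Assumption 2** (Estimation). The space $\mathcal H\subset\mathcal A_k$ contains $h_0$ and no nonzero constant. Its kernel $K$ is continuous, and $E\{K(X,X)+Y^2\}<\infty$. The characteristic function of $U$ is nonzero on a dense set. Finally, $\|\widehat P-P\|_{\rm op}=O_p(n^{-1/2})$, where $\widehat P$ may use the same sample.

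One choice is $K(x,x')=\sum_{1\le|S|\le k}\prod_{j\in S}\kappa(x_j,x_j')$ for a continuous kernel $\kappa$ with $\kappa(0,0)=0$. Define the regularization bias

$$b(\alpha)=\inf_w\{\|h_0-T^*w\|_{\mathcal H}+\sqrt\alpha\,\|w\|\}.$$

**Theorem 4** (Estimation of dense effects). *Suppose Assumptions 1 and 2 hold, together with the identification condition of Theorem 1(a), Theorem 2, or, for $k=1$, Theorem 3(b). Then $T$ is injective on $\mathcal H$, and $b(\alpha)\to0$ as $\alpha\to0$. For $\alpha_n\ge1/n$,*

$$\|\widehat h-h_0\|_{\mathcal H}^2=O_p\Big\{\frac1{n\alpha_n}+b(\alpha_n)^2\Big\}. \tag{4}$$

*In particular:*

*(a) The estimator is consistent if $\alpha_n\to0$ and $n\alpha_n\to\infty$.*

*(b) If $h_0=(T^*T)^{\sigma/2}w_0$ with $0<\sigma\le1$, then $\alpha_n=n^{-1/(1+\sigma)}$ gives squared error $O_p(n^{-\sigma/(1+\sigma)})$.*

*If $\mathcal H$ is finite dimensional, then $\alpha_n=1/n$ gives squared error $O_p(n^{-1})$.*

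The same bounds hold in $L_2(P_X)$, since $\|h\|_2^2\le E\{K(X,X)\}\|h\|_{\mathcal H}^2$.

## 5 Conclusion

In a linear factor model, dependence among finitely many treatments identifies dense nonlinear causal effects of bounded interaction order, apart from an explicit class of noise laws. Our assumptions are not nested with those of Sparse Neural SIV. We use independent noise coordinates and a model for $E(Y\mid X,U)$, and we need $k\le(p-q)/(q+1)$. Sparsity remains useful for Gaussian noise. The best threshold for $q\ge2$, minimax rates, and estimation under effect modification remain open.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A and B prove identification, Appendix C constructs the counterexamples, and Appendix D proves Theorem 4.

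## A Identification Lemmas

### A.1 The treatment model

The first lemma uses the method of Kotlarski (1967). Miao et al. (2023, Proposition 1) give the version with nonvanishing characteristic functions.

**Lemma 1.** *Under Assumption 1 with $p\ge2q+1$, the law of $X$ determines the law of $(X,U)$ up to an orthogonal transformation of $U$.*

*Proof.* Deleting any row of $\Lambda$ leaves two disjoint submatrices of rank $q$. Under this condition, $\mathrm{Cov}(X)$ determines $\Lambda$ up to an orthogonal transformation (Anderson & Rubin, 1956, Theorem 5.1). We may therefore compare two models with the same $\Lambda$.

Put $\psi_l=\tilde\varphi_l/\varphi_l$ on the open dense set $O_l$ where both characteristic functions are nonzero. On $L=\ker\Lambda^T$, we have $\prod_l\psi_l(t_l)=1$ wherever the product is defined.

Fix $j$. Choose $a,b\in L$ with $a_j=b_j=1$ and otherwise disjoint supports. No coordinate vanishes identically on $L$. For fixed $y,z\in\mathbb R$, the product is therefore defined at all four points $t$, $t+ya$, $t+zb$, $t+ya+zb$ for a dense set of $t\in L$. Their cross ratio cancels every coordinate except $j$. Letting $t\to0$ gives

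$$\psi_j(y+z)=\psi_j(y)\psi_j(z)\qquad\text{whenever }y,z,y+z\in O_j.$$

Both noise laws are centered, so $\psi_j'(0)=0$. Thus $\psi_j(z)=\lim_n\psi_j(z/n)^n=1$ on some interval $(-c,c)$. Points of $O_j$ less than $c$ apart then have equal values of $\psi_j$, and density gives $\psi_j\equiv1$.

The noise laws therefore agree. Dividing the characteristic function of $X$ by $\prod_j\varphi_j(t_j)$ determines that of $U$ on a dense set. □

By Lemma 1, the difference $m$ of two observationally equivalent responses satisfies $E\{m(X,U)\mid X\}=0$. In particular,

$$E[m(X,U)\{e_t(X)-e_{\tilde t}(X)\}]=0\quad\text{for every matched pair }t,\tilde t. \tag{5}$$

Call $m$ *treatment-free* if $m(X,U)=g(U)$ almost surely for some $g$. To prove identification, it suffices to show that (5) forces $m$ to be treatment-free. Indeed, $E\{g(U)\mid X\}=0$ gives $E\{g(U)e^{\mathrm it^T\Lambda U}\}=0$ for all admissible $t$, and hence $g(U)=0$.

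The rest of Appendices A and B uses no moment conditions on $U$.

### A.2 Contrasts and balanced tests

A *contrast* is a bounded, compactly supported function $\chi:\mathbb R\to\mathbb R$ with $\int\chi=0$. Take $h\in\mathcal A_k$, a set $S$ of size $k$, and contrasts $(\chi_j)_{j\in S}$. Every component of $h$ other than $h_S$ omits a coordinate of $S$. Hence, for almost every $x_{S^c}$,

$$\int h(x)\prod_{j\in S}\chi_j(x_j)\,dx_S=\int h_S(x_S)\prod_{j\in S}\chi_j(x_j)\,dx_S. \tag{6}$$

A *test* $\ell=(\chi_1,\dots,\chi_p)$ assigns a contrast to each coordinate. Its support is $\{j:\chi_j\ne0\}$, and tests are *disjoint* if their supports are pairwise disjoint. For disjoint tests, the *bracket* $\langle h;\ell_1,\dots,\ell_k\rangle$ is the sum of (6) over all ways to choose one coordinate, with its contrast, from each test. It is symmetric and multilinear.

A test is *small* if its support has at most $q+1$ elements. It is *balanced at $u$* if

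$$\gamma_u(\ell):=\sum_j\lambda_j\int\chi_j\rho_j^u=0.$$

We use three elementary facts.

**(F1)** *If (6) vanishes for all $S$ and all contrasts, then $h\in\mathcal A_{k-1}$.* Let $I_j$ average coordinate $j$ over $[0,1]$. For bounded, compactly supported $\psi$, the function $\psi-\mathbf 1_{[0,1]}\int\psi$ is a contrast. Testing with such contrasts gives $\prod_{j\in S}(\mathrm{Id}-I_j)h_S=0$. Expanding the product writes $h_S$ as a sum of lower-order terms.

**(F2)** *If $h\in\mathcal A_k$ and $h(\Lambda u+\epsilon)$ is integrable, it is orthogonal to every product of bounded, centered functions of more than $k$ distinct noise coordinates.* This is the orthogonality behind the decomposition of Hoeffding (1948). For compactly supported factors, integrate first over their coordinates, at least one of which is absent from each $h_S$. In general, truncate and recenter the factors on $[-n,n]$ and use dominated convergence.

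**(F3)** *The score $\rho_j$ is not constant. If it is smooth and $1,\rho_j,\rho_j'$ are linearly dependent, then $f_j$ is Gaussian or log-gamma.* The first claim holds because $e^{cx}$ is not integrable. Dependence then gives $\rho_j'=c+d\rho_j$. The resulting densities are Gaussian for $d=0$ and log-gamma for $d\ne0$.

### A.3 Localization in the confounder

**Lemma 2** (Localization). *Let $p\ge p_0$. Suppose $m(X,U)$ is integrable, satisfies (5), and has $m(\cdot,u)\in\mathcal A_k$ for $P_U$-almost every $u$. There is a set $G$ with $\Pr(U\in G)=1$ such that, for every $u\in G$,*

$$\langle m(\cdot,u);\ell_1,\dots,\ell_k\rangle=0$$

*for all disjoint small tests that are balanced at $u$.*

*Proof.* Since $p\ge k(q+1)+q$, we can enlarge the supports to disjoint blocks $C_1,\dots,C_k$ of size $q+1$, leaving a further block $C_0$ of size $q$. There are finitely many block systems, so it suffices to treat one.

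*Step 1: multiplying instruments.* Define the bounded, centered variables $w_{j,\tau}=e^{\mathrm i\tau\epsilon_j}/\varphi_j(\tau)-1$. Then

$$e_t(X)=e^{\mathrm it^T\Lambda U}\prod_j(1+w_{j,t_j}).$$

For each $i\ge1$, take a matched pair $t^i,\tilde t^i$ supported on $C_i$. Take an admissible $t^0$ supported on $C_0$. The product $e_{t^0}\prod_{i=1}^k(e_{t^i}-e_{\tilde t^i})$ is a signed sum of differences of matched pairs. By (5), it is orthogonal to $m$.

Condition on $U$ and expand this product in the variables $w_{j,\tau}$. Every term contains at least one variable from each of $C_1,\dots,C_k$. By (F2), the only terms that contribute have exactly one from each of these blocks and none from $C_0$. Therefore

$$E\{e^{\mathrm is^TU}B_U(v_1,\dots,v_k)\}=0,\qquad s=\Lambda^T(t^0+t^1+\dots+t^k),$$

where

$$B_u(v_1,\dots,v_k)=E\Big\{m(\Lambda u+\epsilon,u)\prod_{i=1}^kv_i\Big\},\qquad v_i=\sum_{j\in C_i}(w_{j,t^i_j}-w_{j,\tilde t^i_j}). \tag{7}$$

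The quantity $B_u$ does not involve $t^0$. As $t^0$ varies, $s$ ranges over a dense subset of $\mathbb R^q$. Fourier uniqueness gives $B_U(v_1,\dots,v_k)=0$ almost surely.

Whenever $m(\Lambda u+\epsilon,u)$ is integrable, (7) is continuous in the matched pairs. Using a countable dense family of pairs, we obtain a single set $G$ of probability one on which it vanishes for all pairs.

*Step 2: the annihilator on one block.* Let $|C|=q+1$. Suppose integrable complex variables $\psi_j(\epsilon_j)$ satisfy

$$\sum_{j\in C}E\{\psi_j(w_{j,t_j}-w_{j,\tilde t_j})\}=0$$

for all matched pairs supported on $C$. We claim that, for some $\beta\in\mathbb C^q$,

$$\psi_j=E\psi_j+(\lambda_j^T\beta)\rho_j(\epsilon_j),\qquad j\in C. \tag{8}$$

Put $H_j(\tau)=E(\psi_jw_{j,\tau})$ on the open dense set $O_j=\{\varphi_j\ne0\}$. The kernel of $\Lambda_C^T$ is spanned by a vector $a$ with no zero entries. For each real $y$,

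$$\sum_{j\in C}\{H_j(t_j+ya_j)-H_j(t_j)\}=0$$

wherever the terms are defined. The $t_j$ vary independently, so $H_j(\tau+y)-H_j(\tau)$ is a function $\Delta_j(y)$ of $y$ alone.

Any finitely many translates of $O_j$ intersect. Thus $\Delta_j$ is defined on all of $\mathbb R$ and is additive. It equals $H_j$ on $O_j$, because $H_j(0)=0$, and so it is continuous near zero. Hence $H_j(\tau)=c_j\tau$ with $\sum_ja_jc_j=0$. We can therefore write $c_j=-\mathrm i\lambda_j^T\beta$.

Integration by parts gives $E\rho_j(\epsilon_j)=0$ and $E\{\rho_j(\epsilon_j)w_{j,\tau}\}=-\mathrm i\tau$. The difference of the two sides of (8), multiplied by $f_j$, thus has Fourier transform zero on $O_j$. This proves (8).

*Step 3: passing to balanced tests.* Fix $u\in G$. For a test $\ell_i=(\chi_j)_{j\in C_i}$ balanced at $u$, put

$$v_i^*=\sum_{j\in C_i}\frac{\chi_j(\lambda_j^Tu+\epsilon_j)}{f_j(\epsilon_j)}.$$

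Each summand is bounded and centered. We replace $v_1,\dots,v_k$ in (7) by $v_1^*,\dots,v_k^*$, one at a time.

At step $i$, fix the other arguments. Let $\psi_j$ be the conditional expectation, given $\epsilon_j$, of $m(\Lambda u+\epsilon,u)$ times their product. The form vanishes for every matched pair in position $i$, so Step 2 applies. Its value at $v_i^*$ is then $\beta^T\gamma_u(\ell_i)=0$.

After $k$ steps, $B_u(v_1^*,\dots,v_k^*)=0$. By (6), this is the required bracket. □

### A.4 Translates and subsets of treatments

**Lemma 3** (Independent translates). *If $f_j$ is non-exceptional and $W$ is a finite-dimensional space of locally integrable functions, then $\Pr(\rho_j^U\in W)=0$.*

*Proof.* The set $N=\{y:\rho_j(\cdot-y)\in W\}$ is closed. Since $\lambda_j^TU$ has a density, it suffices to show that $N$ is Lebesgue-null.

Suppose otherwise. Among subsets $A\subseteq N$ of positive measure, choose one that minimizes the dimension of $W_A=\mathrm{span}\{\rho_j(\cdot-y):y\in A\}$. For all small $z$, the set $A\cap(A+z)$ has positive measure. Minimality gives

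$$W_A=W_{A\cap(A+z)}\subseteq W_{A+z}.$$

The last space is the translate of $W_A$ by $z$ and has the same dimension. So $W_A$ is invariant under small translations, and hence under all translations.

The rest is classical (Anselone & Korevaar, 1964). Taking limits of difference quotients shows that $W_A$ is closed under distributional differentiation. Its elements therefore solve a linear differential equation with constant coefficients. Thus $\rho_j$, and with it $\log f_j$, is an exponential polynomial, a contradiction. □

**Lemma 4** (Reduction to a subset). *Let $m$ satisfy (5), and let $J$ be a set of at least $q$ coordinates.*

*(a) For almost every $x_{J^c}$, the section $m(\cdot,x_{J^c},\cdot)$ satisfies (5) in the factor model for $X_J$ given $X_{J^c}=x_{J^c}$.*

*(b) If almost all these sections are treatment-free, so is $m$.*

*Proof.* Conditioning on $X_{J^c}$ only replaces $\pi$ by a density with the same null sets. Let $z$ be admissible and supported on $J^c$.

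For (a), take a matched pair $t,\tilde t$ supported on $J$ and apply (5) to $t+z,\tilde t+z$. Fourier uniqueness in $z$ gives $E\{m(e_t-e_{\tilde t})\mid X_{J^c}\}=0$. A countable dense family of pairs makes the null set common to all pairs.

For (b), we have $m(X,U)=\bar m(X_{J^c},U)$ almost surely. For a dense set of $s$, there are admissible $t,\tilde t$ supported on $J$ with $\Lambda^T(t+z)=\Lambda^T\tilde t=s$. Applying (5) to $t+z,\tilde t$ gives $E[\bar m\,e^{\mathrm is^TU}\{e_z(\epsilon)-1\}]=0$. Equivalently,

$$E\big[\{\bar m-E(\bar m\mid U)\}e^{\mathrm is^TU+\mathrm iz^T\epsilon}\big]=0.$$

Fourier uniqueness gives $\bar m=E(\bar m\mid U)$. □

## B Proofs of the Identification Statements

Throughout, $m$ satisfies (5), and we show that it is treatment-free. We write $G$ for the set in Lemma 2.

### B.1 Theorem 1(a) and its consequences

*Proof of Theorem 1(a).* By Lemma 4, we may assume that all coordinates are non-exceptional and $p\ge p_0$.

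Fix $S$ with $|S|=k$. Let $F(u)$ be the multilinear form (6) for $h=m(\cdot,u)$. Since $m$ has finite rank, $F$ is a measurable map into a finite-dimensional space. Suppose $\Pr\{F(U)\ne0\}>0$.

Among subsets $A\subseteq G\cap\{F\ne0\}$ of positive probability, choose one that minimizes $d=\dim\mathrm{span}\,F(A)$. By minimality, the part of $A$ mapped into any proper subspace of this span has probability zero. Together with Lemma 3, this lets us choose $u_1,\dots,u_{k+d}\in A$ successively so that:

1. any $d$ of the forms $F(u_i)$ are a basis of $\mathrm{span}\,F(A)$;
2. for each $j\in S$, the functions $1,\rho_j^{u_1},\dots,\rho_j^{u_{k+d}}$ are linearly independent.

By the second property, there are contrasts $\theta_{ji}$ with $\int\theta_{ji}\rho_j^{u_l}=\mathbf 1\{i=l\}$. Every contrast on coordinate $j$ is a linear combination of these and a contrast orthogonal to all the $\rho_j^{u_l}$. Each of these pieces, viewed as a one-coordinate test, is unbalanced at no more than one of the points.

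Choose one piece for each $j\in S$. The $k$ pieces are simultaneously balanced at $d$ or more of the points $u_i$. By Lemma 2, the corresponding forms $F(u_i)$ vanish on them. By the first property, so does every form in $\mathrm{span}\,F(A)$. Multilinearity now gives $F=0$ on $A$, a contradiction.

Thus $F(U)=0$ almost surely for every $S$. By (F1), $m(\cdot,u)\in\mathcal A_{k-1}$ for almost every $u$. The threshold $p_0$ increases with $k$, so the argument can be repeated until the order is zero. □

*Proof of Corollary 1.* Write $e$ for the propensity score and $m_a=E\{Y(a)\mid X,U\}$. The observed variables $A$, $AY$, and $(1-A)Y$ have responses $e$, $em_1$, and $(1-e)m_0$. All three lie in $\mathcal M_k$. Theorem 1(a) identifies them in common latent coordinates. Division gives $m_1$ and $m_0$, and Lemma 1 gives the law over which to average their difference. □

*Proof of Proposition 1.* Fix $u\in G$ and $S$ of size $k$. The form (6) for $m(\cdot,u)$ vanishes when every $\chi_j$ is orthogonal to $\rho_j^u$. We remove these restrictions one at a time.

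With the other contrasts fixed, the form is $\int\psi\chi_j$ for a continuous function $\psi$. It vanishes on contrasts orthogonal to $\rho_j^u$, so $\psi\in\mathrm{span}\{1,\rho_j^u\}$ almost everywhere. Since $\rho_j^u$ has no continuous version, $\psi$ is constant. The form therefore vanishes for every contrast $\chi_j$.

After $k$ steps, (F1) lowers the order. Induction finishes the proof. □

### B.2 Proof of Theorem 2

By the definition of $p_1$, one of the following holds:

1. at least $p_0$ coordinates are non-exceptional;
2. at least $k(q+1)^2$ are exceptional but neither Gaussian nor log-gamma;
3. at least $p_0+(q+1)^{k-1}$ are log-gamma with distinct rates.

Appendix B.1 covers the first case. In the others, Lemma 4 lets us assume that all coordinates have the stated type, and then $p\ge p_0$.

Write $m=\delta(x)+g(u)$. The thresholds increase with $k$, so by (F1) and induction it suffices to show that (6) always vanishes for $\delta$. The set $G$ has positive Lebesgue measure. After removing a null set, each of its points is a density point of $G$.

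**Case 2.** The scores are smooth, and $1,\rho_j,\rho_j'$ are linearly independent by (F3). For $0\le r\le k$, consider the statement:

$(H_r)$ For every $u\in G$, the bracket $\langle\delta;\ell_1,\dots,\ell_k\rangle$ vanishes on disjoint small tests whose first $r$ members are balanced at $u$.

Lemma 2 gives $(H_k)$, and we need $(H_0)$. Assume $(H_r)$ with $r\ge1$. Fix $u\in G$ and disjoint small tests $\ell_{r+1},\dots,\ell_k$. All tests below avoid their supports. Write $F$ for the bracket as a function of its first $r$ arguments. Choose contrasts $\theta_j$ with $\int\theta_j\rho_j^u=1$.

*Step 1: factorization.* Let $\Phi$ consist of $r-1$ disjoint small tests balanced at $u$, and consider tests $\ell$ disjoint from $\Phi$.

Every balanced such $\ell$ is a sum of small balanced tests. To see this, fix $q$ available coordinates and balance each one-coordinate component of $\ell$ by adding multiples of their $\theta_j$. These corrections sum to zero, because $\gamma_u(\ell)=0$ and the $q$ loadings are independent.

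By $(H_r)$, the functional $F(\cdot,\Phi)$ therefore vanishes on $\ker\gamma_u$. Hence there is a unique $Q(\Phi)\in\mathbb R^q$ with

$$F(\ell,\Phi)=Q(\Phi)^T\gamma_u(\ell).$$

To obtain $(H_{r-1})$, we show that $Q(\Phi)=0$.

*Step 2: differentiation in the confounder.* For a test $\ell=(\chi_j)$, define

$$M(\ell)=\sum_j\lambda_j\lambda_j^T\int\chi_j(x)\rho_j'(x-\lambda_j^Tu)\,dx.$$

Take disjoint small tests $\ell_1,\dots,\ell_r$ balanced at $u$. For $v$ near $u$, replace each of their contrasts by

$$\chi_j^v=\chi_j-\theta_j\frac{\int\chi_j(\rho_j^v-\rho_j^u)}{\int\theta_j\rho_j^v}.$$

Then $\int\chi_j^v\rho_j^v=\int\chi_j\rho_j^u$. The resulting tests $\ell_i^v$ are thus balanced at $v$, and their supports have not grown. Their derivatives at $v=u$ in direction $\xi$ satisfy $\gamma_u(\partial_\xi\ell_i^v)=M(\ell_i)\xi$.

By $(H_r)$, the smooth function $v\mapsto F(\ell_1^v,\dots,\ell_r^v)$ vanishes on $G$ near $u$. Its gradient is therefore zero at the density point $u$. Since the matrices $M(\ell_i)$ are symmetric, this says

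$$\sum_{i=1}^rM(\ell_i)\,Q(\ell_1,\dots,\ell_{i-1},\ell_{i+1},\dots,\ell_r)=0. \tag{9}$$

*Step 3: tests with a common invertible matrix.* By independence of $1,\rho_j,\rho_j'$, there is a balanced test $n_j$ supported on $\{j\}$ with $M(n_j)=\lambda_j\lambda_j^T$.

Fix $\Phi$. The number of unused coordinates is at least

$$k(q+1)^2-(k-1)(q+1)\ \ge\ (2r-2)\frac{q(q+1)}2+q.$$

Choose disjoint sets $D_1,\dots,D_{2r-2}$ successively. Let each index a basis for the span of the matrices $\lambda_j\lambda_j^T$ over the coordinates still unused. Each set has at most $q(q+1)/2$ elements, so the remaining set $D_{2r-1}$ has at least $q$.

The matrix $M_*=\sum_{j\in D_{2r-1}}\lambda_j\lambda_j^T$ is positive definite and lies in each of these spans. Consequently, for every $l\le2r-1$, some linear combination $\eta_l$ of $\{n_j:j\in D_l\}$ has $M(\eta_l)=M_*$.

Define $Q$ on tuples containing the $\eta_l$ by expanding them multilinearly in the $n_j$. Identity (9) extends to such tuples.

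*Step 4: elimination.* We claim that $Q(\Psi,\eta_I)=0$ whenever $\Psi\subseteq\Phi$, $I\subseteq\{1,\dots,2r-1\}$, and $|\Psi|+|I|=r-1$. We use induction on $|\Psi|$.

Apply (9) to $(\Psi,\eta_L)$ with $|L|=r-|\Psi|$. The terms that omit a member of $\Psi$ vanish by induction, and there are none when $\Psi$ is empty. Cancelling $M_*$ leaves

$$\sum_{l\in L}Q(\Psi,\eta_{L\setminus\{l\}})=0\qquad\text{for every such }L.$$

We now use the rank theorem of Gottlieb (1966). It states that, for $N\ge2a+1$, a real function on the $a$-subsets of an $N$-set is zero if its sum over the $a$-subsets of every $(a+1)$-subset is zero. Applying it coordinatewise with $N=2r-1$ and $a=r-1-|\Psi|$ proves the claim.

Taking $\Psi=\Phi$ gives $Q(\Phi)=0$, and hence $(H_{r-1})$.

**Case 3.** For a log-gamma coordinate and any contrast $\chi$,

$$\int\chi\rho_j^u=e^{-\nu_j^Tu}\int\chi\rho_j.$$

Fix $S=\{j_1,\dots,j_k\}$ and contrasts $\chi_{j_i}$. Choose disjoint $q$-sets $D_1,\dots,D_k$ outside $S$ such that, for $l_i\in D_i\cup\{j_i\}$,

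$$\sum_{i=1}^k(\nu_{l_i}-\nu_{j_i})=0\quad\text{only if }l_i=j_i\text{ for all }i. \tag{10}$$

These sets can be chosen successively. Given the earlier sets, a member of $D_i$ must avoid at most $(q+1)^{i-1}$ rates. The rates are distinct, so enough coordinates remain.

Choose contrasts $\theta_l$ with $\int\theta_l\rho_l=1$, and numbers $c_l$ satisfying

$$\sum_{l\in D_i}c_l\lambda_l=-\lambda_{j_i}\int\chi_{j_i}\rho_{j_i}.$$

Let $\ell_i^u$ have contrast $\chi_{j_i}$ at $j_i$ and contrast $c_le^{(\nu_l-\nu_{j_i})^Tu}\theta_l$ at each $l\in D_i$. This test is small and balanced at $u$.

The bracket $\langle\delta;\ell_1^u,\dots,\ell_k^u\rangle$ is a finite sum of exponentials in $u$. It vanishes on $G$, so by analyticity it vanishes identically. Its constant term is therefore zero. By (10), that term is (6) for the chosen contrasts. □

### B.3 Sufficiency in Theorem 3

Write $m(x,u)=\sum_jm_j(x_j,u)$, and fix $u\in G$. On tests supported in a given set of $q+1$ coordinates, the bracket vanishes on $\ker\gamma_u$. It therefore equals $\beta^T\gamma_u$ for some $\beta$, which gives

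$$m_j(\cdot,u)=z_j(u)\rho_j^u+\text{constant},\qquad z_j(u)=\lambda_j^T\beta. \tag{11}$$

Because $\rho_j$ is nonconstant, $z_j(u)$ does not depend on the chosen set. Using the sets that contain $\{1,\dots,q\}$ shows that $z(u)\in\mathrm{col}(\Lambda)$. By Assumption 1(b), a nonzero vector in this space has at most $q-1$ zero entries.

*Part (a).* The functions $m_j(\cdot,u)$ lie in a fixed finite-dimensional space. By (11) and Lemma 3, $z_j(U)=0$ almost surely for each non-exceptional $j$. There are at least $q$ such coordinates, so $z(U)=0$.

*Part (b).* Now $m_j(\cdot,u)=\delta_j$ up to a constant. If $\delta_j$ is constant, then $z_j=0$.

Otherwise, (11) gives $\rho_j^u\in\mathrm{span}\{1,\delta_j\}$ for all $u\in G$. By Lemma 3, $f_j$ is exceptional and hence smooth. Differentiating at a nonisolated point of $\{\lambda_j^Tu:u\in G\}$ shows that $1,\rho_j,\rho_j'$ are dependent. By (F3), $f_j$ is Gaussian or log-gamma. Setting $\nu_j=0$ in the Gaussian case, (11) yields

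$$z_j(u)=c_je^{\nu_j^Tu},\qquad c_j\ne0.$$

Suppose some $\delta_j$ is nonconstant. Then at least $p-q+1\ge q+1$ of them are. Any $q+1$ of these coordinates satisfy a relation $\sum_ja_jc_je^{\nu_j^Tu}=0$ on $G$ with all $a_j\ne0$. Distinct exponentials are linearly independent on sets of positive measure, so each of these $\nu_j$ equals another.

If $q\ge2$, a log-gamma rate can equal neither zero nor another rate. All these coordinates are then Gaussian, leaving fewer than $q$ non-Gaussian ones. If $q=1$, all $p$ values $\nu_j$ coincide. The coordinates are then all Gaussian, or all log-gamma with a common rate. These are the excluded cases. □

## C Counterexamples

It suffices to find an integrable $m^*$ in the relevant class with $E\{m^*(X,U)\mid X\}=0$ and a nonconstant dose–response function. Given such an $m^*$, let the first model have $Y(x)=m^*(x,U)$. In the second, let $\tilde Y(x)$ be the conditional quantile function of $Y$ given $X=x$, evaluated at an independent uniform variable. The two models have the same observed law, and the second has response zero.

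**Score perturbations.** Put $f(x)=\prod_jf_j(x_j)$. Take $\beta\ne0$ and a Schwartz function $\zeta$ supported where $\pi>0$. On the support of $\zeta$, define

$$m^*(x,u)=\frac1{\pi(u)}\Big\{\partial_\beta\zeta(u)-\zeta(u)\sum_j(\lambda_j^T\beta)\rho_j^u(x_j)\Big\}, \tag{12}$$

and set $m^*=0$ elsewhere. This response is integrable because each $f_j'$ is. Moreover,

$$m^*(x,u)f(x-\Lambda u)\pi(u)=\partial_\beta\{\zeta(u)f(x-\Lambda u)\}.$$

Integrating over $u$ gives $E(m^*\mid X)=0$.

*Theorem 1(b) and necessity in Theorem 3(a).* Choose $\beta$ orthogonal to the loadings of all non-exceptional coordinates. The translates of each remaining score span a finite-dimensional space, so $m^*\in\mathcal M_1$. Its dose–response function is

$$-\sum_j(\lambda_j^T\beta)\int\zeta(u)\rho_j^u(x_j)\,du.$$

Some $\lambda_j^T\beta$ is nonzero, and the corresponding score is continuous and nonconstant. The function is therefore nonconstant when $\zeta$ is a probability density supported on a sufficiently small ball.

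Without the rank restriction, the same construction applies to any noise laws with continuous scores.

*Necessity in Theorem 3(b).* Let $\pi$ be standard normal. In the first case, take $\zeta=\pi$ and $\beta$ orthogonal to the loadings of the non-Gaussian coordinates. Then (12) is a function of $u$ plus the nonzero linear function $\sum_j(\lambda_j^T\beta)x_j/\mathrm{Var}(\epsilon_j)$.

In the second case, with common rate $\nu$, take $\beta=1$ and $\zeta(u)=e^{\nu u}\pi(u)$. Then (12) is a function of $u$ plus $\nu\sum_ja_je^{d_jx_j}$. Both responses lie in $\mathcal M_1^{\rm sep}$.

**Too few treatments.** For Theorem 1(c), split the coordinates into nonempty sets $S\ni1$ and $S'$, each of size at most $k$. Write $f_S=\prod_{j\in S}f_j$, and define

$$c(x_S)=E\{\lambda_1^TU\,f_S(x_S-\Lambda_SU)\},\qquad d(x_{S'})=E\{f_{S'}(x_{S'}-\Lambda_{S'}U)\},$$

$$m^*(x,u)=\frac{c(x_S)}{f_S(x_S-\Lambda_Su)}-\frac{\lambda_1^Tu\;d(x_{S'})}{f_{S'}(x_{S'}-\Lambda_{S'}u)}.$$

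Then $E|m^*|\le2E|\lambda_1^TU|$, and

$$\int m^*(x,u)f(x-\Lambda u)\pi(u)\,du=c(x_S)d(x_{S'})-d(x_{S'})c(x_S)=0.$$

For logistic noise, $1/f_j(y)=2+e^y+e^{-y}$. Hence $m^*\in\mathcal M_k$, and its dose–response function is finite for Gaussian $U$. That function is $c(x_S)$ times a positive function of $x_S$, plus a function of $x_{S'}$.

Since $\int c=0$ and $\int x_1c=\|\lambda_1\|^2\ne0$, the continuous function $c$ changes sign. The dose–response function is therefore nonconstant. □

## D Proof of the Estimation Theorem

**Injectivity.** Put $\tilde t=t+Pa$ and $\varphi(t)=\prod_j\varphi_j(t_j)$, and let $\varphi_U$ be the characteristic function of $U$. Independence of the two observations gives

$$(Th)(t,a)=\varphi_U(\Lambda^Tt)\Big[\varphi(\tilde t)E\{h(X)e^{\mathrm it^TX}\}-\varphi(t)E\{h(X)e^{\mathrm i\tilde t^TX}\}\Big].$$

If $Th=0$, the expression in square brackets vanishes on a dense set, and hence everywhere by continuity. Thus $h$ satisfies (5). Appendix B used only (5), so $h$ is treatment-free. Positivity of the noise densities makes $h$ constant, and Assumption 2 gives $h=0$.

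The range of $T^*$ is consequently dense in $\mathcal H$, which implies $b(\alpha)\to0$.

**Operator error.** Let $\widetilde T$ be the empirical operator computed with the true $P$. It is an average over pairs of rank-one operators with Hilbert–Schmidt norms at most $K(X_i,X_i)^{1/2}+K(X_l,X_l)^{1/2}$. Terms with $i=l$ vanish, so $E\widetilde T=(1-1/n)T$. Terms with disjoint indices are independent. Therefore $E\|\widetilde T-T\|_{\rm HS}^2=O(1/n)$.

The inequality $|e^{\mathrm iy}-e^{\mathrm iz}|\le|y-z|$ also gives

$$\|\widehat T-\widetilde T\|\le\sqrt p\,\|\widehat P-P\|_{\rm op}\,\frac1{n^2}\sum_{i,l}\{K(X_i,X_i)^{1/2}+K(X_l,X_l)^{1/2}\}\|X_l\|.$$

This bound holds for each sample, so $\widehat P$ need not be independent of the observations. The same arguments apply to $\widehat r$. Since $Th_0=r$,

$$\|\widehat T-T\|+\|\widehat r-\widehat Th_0\|=O_p(n^{-1/2}). \tag{13}$$

**Regularization.** Write $\alpha=\alpha_n$ and $R=(\widehat T^*\widehat T+\alpha I)^{-1}$. The normal equation for (3) gives

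$$\widehat h-h_0=R\widehat T^*(\widehat r-\widehat Th_0)-\alpha Rh_0. \tag{14}$$

The spectral theorem gives $\|R\widehat T^*\|\le1/(2\sqrt\alpha)$ and $\|\alpha R\|\le1$. For any $w$, decompose

$$h_0=(h_0-T^*w)+(T-\widehat T)^*w+\widehat T^*w.$$

Substituting this into the last term of (14) yields

$$\|\widehat h-h_0\|_{\mathcal H}\le\frac{\|\widehat r-\widehat Th_0\|}{2\sqrt\alpha}+\|h_0-T^*w\|_{\mathcal H}+\Big(\|\widehat T-T\|+\frac{\sqrt\alpha}2\Big)\|w\|.$$

By (13) and $\alpha\ge1/n$, the last coefficient is $O_p(\sqrt\alpha)$. Taking the infimum over $w$ proves (4) and part (a).

For part (b), let $\Pi$ be the spectral projection of $T^*T$ on $[\alpha,\infty)$, and take $w=T(T^*T)^{-1}\Pi h_0$. Then

$$\|h_0-T^*w\|_{\mathcal H}\le\alpha^{\sigma/2}\|w_0\|_{\mathcal H},\qquad\|w\|\le\alpha^{(\sigma-1)/2}\|w_0\|_{\mathcal H}.$$

Hence $b(\alpha)\le2\alpha^{\sigma/2}\|w_0\|_{\mathcal H}$, and (4) gives the stated rate.

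Finally, suppose $\mathcal H$ is finite dimensional. Injectivity and (13) give $\|R\|=O_p(1)$. With $\alpha=1/n$, equation (14) then gives $\|\widehat h-h_0\|_{\mathcal H}=O_p(n^{-1/2})$. □
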